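\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4}

\let\s=\sigma \let\G=\Gamma \let\io=\infty \let\ve=\varepsilon
\newcommand{\la}{\langle} \newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\operatorname{avg}}
\newcommand{\cT}{\mathcal{T}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\beq}{\begin{equation}} \newcommand{\eeq}{\end{equation}}
\newcommand{\stm}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Proof of the first-order quantum phase transition
of random 3-regular 3-XORSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that random 3-regular 3-XORSAT in a transverse field $\G$, a
standard benchmark for the Quantum Adiabatic Algorithm, has a first-order
transition at zero temperature exactly at the self-dual point $\G=1$. The
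transverse magnetization jumps there. The spontaneous magnetization along a
solution is bounded away from zero for $\G\le1$ and vanishes for $\G>1$. The
proof needs no small parameter and no numerical input. It rules out a
continuous critical point through a rigidity property of the cavity
functional. The scaling of the spectral gap is not determined here.
\end{abstract}

\maketitle

The Quantum Adiabatic Algorithm (QAA)~\cite{QAA} looks for the minimum of a
cost function by slowly turning off a transverse field. Its fate on large
instances depends on the phase transitions met along the way. Continuous
transitions are often harmless, while first-order ones are regarded as a
principal obstacle~\cite{review}. One would therefore like to know the order
of the transition for typical instances of finite connectivity.

J\"org, Krzakala, Semerjian and Zamponi~\cite{JKSZ} took up this question for
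random regular 3-XORSAT. Solving the quantum cavity equations numerically,
they found a first-order transition, located near $\G=1$ when each spin
belongs to three clauses. Farhi {\it et al.}~\cite{FGH} added Monte Carlo
evidence and discovered that this 3-regular ensemble is self-dual. Duality
fixes the position of the transition if there is only one. It says nothing
about the order, since the transverse-field Ising chain is also self-dual and
has a continuous transition. To our knowledge, rigorous results have been
confined to other regimes: fully-connected models and the random energy
model~\cite{MF}, weak perturbations of parity-check
Hamiltonians~\cite{stab}, and deformations of these Hamiltonians with a
frustration-free point of phase coexistence~\cite{GH}. At $\G=1$ and
connectivity three there is nothing to expand in.

Here we prove that the transition is of first order and that it lies at
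$\G=1$. The argument runs as follows. Configurations at distant imaginary
times share little information per spin. Conditioning on one of them thus
leaves local marginals that nearly maximize the cavity functional. We show
that such families of marginals are discrete, so they cannot drift gradually.
This is incompatible with critical relaxation, and it forces long-range order
at the self-dual point itself. Duality then produces two distinct phases at
that point.

\paragraph*{Methods.---}
There are $N$ spins and $N$ clauses. Their incidence graph is a uniformly
random 3-regular bipartite graph. With $P_a=\prod_{i\in a}\s^z_i$, the
Hamiltonian is
\beq\label{H}
H=-\sum_a J_aP_a-\G\sum_i\s^x_i-h\sum_i\s^z_i ,\qquad J_a=\pm1,\quad \G>0,\quad h\ge0 .
\eeq
For $h=0$ this is the $c=3$ model of~\cite{JKSZ}, up to a constant. We take
$J_a=1$ unless stated otherwise. Every satisfiable instance is brought to this
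form by flipping spins, and $h$ then points along a solution. We call
$-E_N(\G,h)$ the ground-state energy. The symbols $S$, $D$ and $\mathrm I$
stand for entropy, relative entropy and mutual information, and $\av$ is the
average over spins or clauses.

The graph has the following two properties with high probability.

(G1) Let $\Sigma$ be a finite alphabet. Uniformly in $Q$, the number of
$\s\in\Sigma^N$ whose triples $(\s_i)_{i\in a}$ have empirical law $Q$ is at
most $\exp\{N[S(Q)-2S(\bar Q)]+o(N)\}$, where $\bar Q$ is the mean of the
three marginals of $Q$. Indeed, this is the expected number in the
configuration model, and there are polynomially many $Q$ (compare~\cite{BS}).

(G2) The graph is an expander~\cite{expand}. For vectors $\phi_i$ in a
Hilbert space,
$\av_i\|\phi_i-\av_j\phi_j\|^2\le C\av_a\sum_{i,j\in a}\|\phi_i-\phi_j\|^2$.
For some $c_1>0$, every set $U$ of at most $c_1N$ spins meets at least
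$7|U|/4$ clauses. Hence at least $|U|/2$ clauses contain exactly one spin of
$U$.

We use the path integral on a time strip $[0,L]$. Trajectories
$\s_i(u)=\pm1$ have weight
$\G^{\#\rm flips}\exp\int(\sum_aP_a+h\sum_i\s_i)\,du$. The configuration at
time $u$ is written $x_u\in\mathbb F_2^N$, with $0$ meaning all spins up. A
{\it wall} at $u$ is the constraint $x_u=0$. A strip is {\it wired} if it has
walls at both ends, and {\it free} if its ends are unconstrained. Three
standard tools apply.

(a) {\it Griffiths inequalities}~\cite{Ginibre}. Expectations of products of
spins are nonnegative and positively correlated. They increase when walls or
ferromagnetic couplings are added, and they decrease with $\G$. The largest
diagonal entry of $e^{-LH}$ is the wired partition function
$Z_L=\la0|e^{-LH}|0\ra$, so
\beq\label{ZE}
2^{-N}e^{LE_N}\le Z_L\le e^{LE_N}.
\eeq
For any linear constraints at the two ends, the partition function lies
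between $Z_L$ and $2^Ne^{LE_N}$.

(b) {\it Random-cluster representation}~\cite{FK}. Place Poisson {\it marks}
at rate 2 on each clause and at rate $2h$ on each spin, imposing $P_a=1$ and
$\s_i=1$ respectively. Place Poisson {\it cuts} at rate $\G$ on each spin,
and allow flips only at cuts. The trajectories compatible with such a
configuration $\omega$ form a vector space $V(\omega)$ over $\mathbb F_2$.
The path measure is obtained by reweighting $\omega$ by $|V(\omega)|$ and
choosing $\s$ uniformly in $V(\omega)$.

We say that $\omega$ increases when marks are added or cuts are removed. Rank
is submodular, so the FKG--Holley inequality applies: extra linear
constraints, walls in particular, increase $\omega$ stochastically. Given
$\s$, the clause marks are Poisson with rate $1+P_a$, and the cuts are the
flips plus a Poisson process of rate $\G$. The cuts are dominated by a
Poisson process of rate $2\G$, so the mean rate of flips is at most $\G$. For
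$I=[u,u+R]$ put $W_a(I)=\exp(-2\int_IP_a)$. Then
\beq\label{parity}
\la\s_i(u)\s_i(u+R)\ra=e^{2\G R}\,\E(-1)^{\#\text{cuts of $i$ in }I},\qquad
\la W_a(I)\ra=e^{2R}\,\E(-1)^{\#\text{marks of $a$ in }I}.
\eeq
Moreover $\la W_a(I)\ra$ is the probability that the constraints stay
solvable when the marks of $a$ in $I$ impose $P_a=-1$ instead. This event is
decreasing in $\omega$.

(c) {\it Duality}~\cite{FGH}. Write the free strip with $h=0$ in the $\s^x$
basis. Let $v_a(u)=\pm1$ start at $+1$ and flip whenever $P_a$ acts, so that
$\s^x_i=\prod_{a\ni i}v_a$. After multiplying times by $\G$, the $v_a$ follow
the path measure of the transposed graph at field $1/\G$, with linear
constraints at the two ends. The observable $W_a(I)$ reverses the coupling of
$a$ during $I$, and it becomes $v_a(u)v_a(u+R)$.

\paragraph*{Results.---}
Our main result is the following.

\stm{Theorem}{As $N\to\io$, $E_N(\G,h)/N$ converges in probability to a
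deterministic function $e(\G,h)$. At $h=0$ the limit is the same for every
choice of the signs $J_a$. Let $m(\G)=\partial_he(\G,0^+)$. Then

i) $e(\G,0)$ is not differentiable at $\G=1$;

ii) $m(\G)\ge m(1)>0$ for $\G\le1$, and $m(\G)=0$ for $\G>1$.}

The transverse magnetization of the ground state is $m_x=\partial_\G E_N/N$.
By convexity, {\it i)} gives a constant $\Delta>0$ such that, at $h=0$ and
for any fixed $\G<1<\G'$, one has $m_x(\G')-m_x(\G)\ge\Delta$ with high
probability.

The convergence is Lemma 2 below. The rest follows from two propositions.

\stm{Proposition A}{$m(1)>0$.}

\stm{Proposition B}{If $e(\cdot,0)$ is differentiable at $\G$ and $m(\G)>0$,
then $m(1/\G)=0$.}

Taking $\G=1$ gives {\it i)}. By (a), $m$ is nonincreasing, so $m\ge m(1)$ on
$(0,1]$. For $\G>1$, apply Proposition B at a point of differentiability in
$(1/\G,1)$, which exists by convexity. This gives {\it ii)}.

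\paragraph*{Rigidity of the cavity functional.---}
Let $L$ and $1/\tau$ be integers. Sample each trajectory of the wired strip
at the times $\tau,2\tau,\dots,L-\tau$, and call $\Sigma$ the set of sampled
trajectories of one spin. The Trotter weight is
$\mathcal W(\s)=\prod_i\mu(\s_i)\prod_aw(\prod_{i\in a}\s_i)$, where for one
trajectory
\[
w(\s)=e^{\tau\sum_u\s(u)},\qquad
\mu(\s)=w(\s)^h\prod_{u=0}^{L-\tau}\la\s(u)|e^{\tau\G\s^x}|\s(u+\tau)\ra .
\]
For a set $\chi$ of sampled times put $\s_\chi=\prod_{u\in\chi}\s(u)$. Then
$w=\sum_\chi\hat w(\chi)\s_\chi$ with $\hat w>0$, and
$\hat\mu(\chi)=\int\s_\chi\,d\mu\ge0$.

All $L^p$ norms refer to $\mu$. Define
\[
(f\star f')(\s)=\frac1M\iint w(\s\s'\s'')f(\s')f'(\s'')\,d\mu\,d\mu,\qquad
\cT(f_1,f_2,f_3)=\int f_1\,(f_2\star f_3)\,d\mu ,
\]
where $M$ is the smallest constant for which
$\|f\star f'\|_3\le\|f\|_{3/2}\|f'\|_{3/2}$ always holds. A {\it message} is
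a function $f\ge0$ with $\|f\|_{3/2}=1$. The form $\cT$ is symmetric, and its
maximum over messages is 1.

Put $F(\chi)=\int f\s_\chi\,d\mu$, so that
$f\star f'=M^{-1}\sum_\chi\hat wFF'\s_\chi$. Let
$\Phi_f(\chi_1,\chi_2,\chi_3)=F(\chi_1)F(\chi_2)F(\chi_3)$. We regard
$\Phi_f$ as a vector in $L^2$ of the nonnegative weight
$M^{-3}\hat\mu(\chi_1\triangle\chi_2\triangle\chi_3)\prod_j\hat w(\chi_j)$.
Expanding the cube gives, for messages,
\beq\label{kernel}
\la\Phi_f,\Phi_{f'}\ra=\|f\star f'\|_3^3\ge\cT(f,f',f'')^3,\qquad\|\Phi_f\|\le1 .
\eeq

\stm{Lemma 1}{Some message satisfies $\cT(f,f,f)=1$. For any two messages,
$r=\frac12\|f-f'\|_{3/2}$ obeys
\beq\label{gap}
r^2\left(1-\tfrac94r^2\right)\le1-\la\Phi_f,\Phi_{f'}\ra .
\eeq}

\pf Take messages with $\|f_1\star f_2\|_3=1$. By (\ref{kernel}),
$\|\Phi_{f_1}\|=1$. So $f=(f_1\star f_1)^2$ is a message with
$\cT(f,f_1,f_1)=1$, and hence $\Phi_f=\Phi_{f_1}$. Evaluating this at
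$(\chi,\chi,\emptyset)$ gives $F^2=F_1^2$. Thus $f\star f=f_1\star f_1$ and
$\cT(f,f,f)=1$.

For (\ref{gap}) we use the inequality~\cite{BCL}
\[
\tfrac12\left(\|x+y\|_p^2+\|x-y\|_p^2\right)\ge\|x\|_p^2+(p-1)\|y\|_p^2\qquad(1<p\le2),
\]
which is reversed for $p\ge2$. Let $f_\pm=(f\pm f')/2$ and
$g_\pm=f_\pm\star f_\pm$. The case $p=3/2$ gives
\beq\label{convex}
\|f_+\|_{3/2}^2\le1-r^2/2 .
\eeq
We have $g_+-g_-=f\star f'$ and $g_++g_-=(f\star f+f'\star f')/2$. Both
functions are nonnegative. Since $|FF'|\le(F^2+F'^2)/2$ and $\hat\mu\ge0$,
expanding the cubes shows that $\|g_++g_-\|_3\ge\|g_+-g_-\|_3$. The case
$p=3$ now yields
\[
\la\Phi_f,\Phi_{f'}\ra\le\|f\star f'\|_3^2\le\|g_+\|_3^2+2\|g_-\|_3^2\le(1-r^2/2)^2+2r^4 ,
\]
which is (\ref{gap}).\done

Two messages with $\la\Phi_f,\Phi_{f'}\ra\approx1$ are therefore either
almost equal or far apart, with constants independent of $L$ and $\tau$.

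To a law $Q$ on $\Sigma^3$ with marginals $Q_j$ we attach the messages
$f_j=(Q_j/\mu)^{2/3}$ and the law $Q^f\propto wf_1f_2f_3\,\mu^{\otimes3}$. The
deficit of the cavity functional is
\beq\label{loss}
\cL(Q)=\log M-\E_Q\log w+D(Q\|\mu^{\otimes3})-\tfrac23\sum_jD(Q_j\|\mu)
=D(Q\|Q^f)-\log\cT(f_1,f_2,f_3).
\eeq
It is nonnegative. It vanishes at the symmetric law $Q^f$ built on the
maximizer of Lemma 1. The next lemma adapts the matrix-norm argument that
Ref.~\cite{GSVY} developed for classical pair interactions.

\stm{Lemma 2}{$N^{-1}\log\sum_\s\mathcal W(\s)\to\log M$ in probability. The
limit $e(\G,h)$ exists. At $h=0$ it does not depend on the signs, and
$e(\G,0)=\G e(1/\G,0)$.}

\pf Work in the configuration model, and let $Z^\tau=\sum_\s\mathcal W$. The
expectation computed in (G1), the concavity of $S$ and (\ref{loss}) give
$\E Z^\tau=M^Ne^{o(N)}$. For two replicas, applying the bound on $\cT$ to one
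replica at a time shows that the optimal constant is at most $M^2$. So
$\E(Z^\tau)^2\le M^{2N}e^{o(N)}$, and $Z^\tau\ge\E Z^\tau/2$ with probability
$e^{-o(N)}$. Switching two edges changes $\log Z^\tau$ by $O(L)$. Azuma's
inequality then gives the first claim.

Sampling changes the action by $O(\tau)(N+\#\text{flips})$, and the mean
number of flips is at most $\G LN$. Hence $\log Z^\tau=\log Z_L+O(\tau LN)$.
Together with (\ref{ZE}), this shows that $E_N/N$ converges. The duality
relation follows from (c).

Finally, a law on triples of bits with even sum has $S(Q)\le2S(\bar Q)$. By
(G1), the linear system has corank $o(N)$. Any instance thus becomes
satisfiable after changing $o(N)$ signs, which changes $E_N$ by $o(N)$.\done

Since $e$ is deterministic, we may now fix one sequence of graphs such that
(G1), (G2) and the limits of Lemma 2 hold for them and for their transposes.
We pass to subsequences freely.

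We also use the pinning lemma~\cite{pin}. Let $Y$ be any random variable.
Choose a number uniformly in $\{0,\dots,n_0-1\}$, choose that many clauses at
random, and let the {\it pins} $z$ be the sampled trajectories on these
clauses. By the chain rule, the mean mutual information between two further
random clauses, given $(Y,z)$, is at most $3\log|\Sigma|/n_0$. In the next
lemma and its applications, $o(1)$ refers to $N\to\io$, then $n_0\to\io$, then
$\tau\to0$.

\stm{Lemma 3}{Let $\s$ be drawn from a wired strip with $h=0$ or $h=h_N\to0$.
Suppose $\mathrm I(\s;Y)\le\delta N$. Let $Q_a$ be the law of the sampled
triple on $a$ given $(Y,z)$. Then $\E\av_a\cL(Q_a)\le\delta+o(1)$. Also, the
symmetrized empirical law $\hat Q$ of the triples satisfies
$\E\cL(\hat Q)=o(1)$.}

\pf The field $h_N$ changes log-weights by $o(N)$, so we take $h=0$ in $\mu$.
Now $\log Z_L$ is the mean action minus the relative entropy with respect to
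the flip process, and sampling can only lower that relative entropy. So the
sampled paths satisfy
\beq\label{gibbs}
S(\s)+\E\log\mathcal W(\s)\ge N(\log M-o(1)).
\eeq
Bounding $S(\s)$ by (G1) gives the claim on $\hat Q$, because symmetrization
increases $S(Q)$.

Conditioning on $(Y,z)$ lowers the left side of (\ref{gibbs}) by at most
$\delta N+O(1)$. Let $\nu_i$ be the conditional law of $\s_i$. Take $k$
conditionally independent copies of $\s$, and view them as one labeling by
$\Sigma^k$. By pinning and Chebyshev's inequality, its empirical law
concentrates at $\av_aQ_a^{\otimes k}$. We have
\[
S(\av_aQ_a^{\otimes k})\le k\av_aS(Q_a)+|\Sigma|^3\log(k+1),\qquad
S(\av_i\nu_i^{\otimes k})\ge k\av_iS(\nu_i).
\]
The first bound holds because letter counts are a sufficient statistic for
$a$. Apply (G1) and divide by $k$, chosen large before $n_0$. This gives
$S(\s|Y,z)\le N\E[\av_aS(Q_a)-2\av_iS(\nu_i)]+o(1)N$. Inserting it in the
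conditioned form of (\ref{gibbs}) proves the lemma.\done

Call a family of messages $\mathbf f=(f_i)$ {\it $\eta$-good} if
$\av_a(1-\cT_a)\le\eta$, where $\cT_a=\cT((f_i)_{i\in a})$. Put
$\bar\Phi=\av_i\Phi_{f_i}$. By (\ref{kernel}) and (G2), an $\eta$-good family
satisfies
\beq\label{homog}
\av_i\|\Phi_{f_i}-\bar\Phi\|^2+\av_i\left(1-\|\Phi_{f_i}\|^2\right)\le C\eta .
\eeq
Let $d(\mathbf f,\mathbf f')=\av_ir_i$, with $r_i=\frac12\|f_i-f'_i\|_{3/2}$.

\stm{Lemma 4}{There is an absolute constant $C_1$ such that the following
holds for $\eta\le1$. If $\mathbf f$ and $\mathbf f'$ are $\eta$-good,
$\|\bar\Phi-\bar\Phi'\|^2\le\eta$ and $d(\mathbf f,\mathbf f')\le c_1/3$, then
$d(\mathbf f,\mathbf f')\le C_1\sqrt\eta$.}

\pf By (\ref{homog}), $\av_i(1-\la\Phi_{f_i},\Phi_{f'_i}\ra)\le C\eta$. Let
$U=\{i:r_i>1/3\}$, so that $|U|\le c_1N$. By (\ref{gap}),
$\sum_{i\notin U}r_i\le C\sqrt\eta\,N$. Let $a=\{i,j,k\}$ be a clause with
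only $i$ in $U$. Integrate $(f_i+f'_i)/2$ against $f_j\star f_k$ and use
(\ref{convex}):
\[
1-\tfrac1{36}\ge\|(f_i+f_i')/2\|_{3/2}\ge\tfrac12(\cT_a+\cT'_a)-r_j-r_k .
\]
There are therefore at most $C\sqrt\eta\,N$ such clauses. By (G2) there are at
least $|U|/2$. Since $r_i\le1$, the lemma follows.\done

\paragraph*{Loss of memory in imaginary time.---}
We next find variables $Y$ to which Lemma 3 applies with a small $\delta$.

\stm{Lemma 5}{Let $h=0$. Along a subsequence of graphs there are numbers
$\delta_t$, tending to $0$ as the integer $t\to\io$, such that in every fixed
wired strip $\mathrm I(x_u;x_v)\le(3\delta_t+o(1))N$ whenever $v-u\ge3t$.}

\pf Let $B_v(\omega)\subset\mathbb F_2^N$ be the space of values at time $v$
of the compatible trajectories on $[v,L]$ that end at $0$. Define $A_v$ in the
same way from $[0,v]$. Let $\varphi(p,p')=N^{-1}\E\dim B_p$ in the wired strip
of length $p+p'$. Bringing either wall closer increases $\omega$ and shrinks
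$B_p$. So $\varphi\in[0,1]$ is nondecreasing in both arguments. Along a
subsequence it converges at all integer arguments, and we set
\[
\delta_t=\lim_{p\to\io}\lim_{N\to\io}\,[\varphi(p,p)-\varphi(t,t)].
\]
By the Markov property we may assume $v=u+3t$. Put $u_j=u+jt$. Let $\Omega$ be
the part of $\omega$ before $u_1$, and $\Omega'$ the part after $u_2$. Then
\beq\label{three}
\mathrm I(x_u;x_v)\le\mathrm I(\Omega;\Omega')+\mathrm I(\Omega;x_v|\Omega')
+\mathrm I(x_u;\Omega',x_v|\Omega).
\eeq

For the first term, let $\pi^\Omega$ be the law of $\Omega'$ given $\Omega$,
and $\pi^0$ its law when there is a wall at $u_1$. Write $B=B_{u_2}$. The
ratio of these laws is proportional to $\psi^\Omega(B)/\psi^0(B)$. Each
$\psi(B)$ is a positive mixture of the functions $|A\cap B|$ over subspaces
$A$. For $B'\subset B$ we thus have $1\le\psi(B)/\psi(B')\le|B|/|B'|$. So
$\ell=\log(d\pi^\Omega/d\pi^0)$ satisfies
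$|\ell(B)-\ell(B')|\le\dim B-\dim B'$. By (b), the two laws can be coupled so
that their spaces $B$ are nested. Hence
\[
D(\pi^\Omega\|\pi^0)\le\E_{\pi^\Omega}\ell-\E_{\pi^0}\ell
\le\E_{\pi^\Omega}\dim B-\E_{\pi^0}\dim B .
\]
Averaging over $\Omega$ gives
$\mathrm I(\Omega;\Omega')\le N[\varphi(u_2,L-u_2)-\varphi(t,L-u_2)]
\le(\delta_t+o(1))N$.

For the last term, let $A'\subset A_{u_1}$ consist of the values at $u_1$ of
compatible past trajectories that vanish at time $u$. Given $\Omega$ and
$x_{u_1}$, the past trajectory is uniform on an affine space and independent
of the future. The conditional law of $x_u$ depends only on $x_{u_1}$ modulo
$A'$. The term is therefore at most $\E(\dim A_{u_1}-\dim A')$. Here
$\E\dim A_{u_1}=N\varphi(L-u_1,u_1)$, and imposing a wall at $u$ shows that
$\E\dim A'\ge N\varphi(L-u_1,t)$. This gives the same bound. The middle term
of (\ref{three}) is handled by time reversal.\done

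\paragraph*{Order at the self-dual point.---}
We now prove Proposition A. Set $\G=1$ and $h=0$, and suppose that $m(1)=0$.
Then $\gamma(h')=e(1,h')-e(1,0)$ is $o(h')$ as $h'\to0$.

Let $T$ be an integer, and let $I_1$ be a unit interval at distance at least
$T$ from both walls of a wired strip. We claim that
\beq\label{response}
\frac1N\log\Big\la\exp\Big(h'\sum_i\int_{I_1}\s_i\Big)\Big\ra\le\gamma(h')+\frac1T+o(1).
\eeq
To see this, divide a wired strip of length $T$ into unit intervals. By (a),
the $T$-th power of the expectation in (\ref{response}) is at most
$Z_T(h')/Z_T(0)$. Now use (\ref{ZE}).

We work in the wired strip of length $L=2s+R$, with $I=[s,s+R]$. The
parameters will be fixed in the order
\[
\eta,\ t,\ R,\ \lambda,\ T,\ \ve,\ s,\ \tau,\ b,\ n_0,\ \zeta ,
\]
and $N\to\io$ comes last. We take $\eta$ with
$(C_1+1)\sqrt\eta\le\min(c_1/3,\,10^{-2})$, and then $t$ with
$3\delta_t/\eta\le10^{-5}$. The integer $R\ge6t+3$ is chosen in Step 1. With
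$\kappa=2^{R^2}e^{2R}$, we then choose $\lambda>0$, an integer $T$ and $\ve$
such that
\beq\label{params}
\gamma(\kappa\lambda)\le\lambda/8,\qquad 1/T\le\lambda/8,\qquad2T\ve=\lambda/8 .
\eeq

{\it Step 1: the outer parts of a trajectory predict the sign of its middle
part.} By (b), $\la W_a(I)\ra$ is at most its value in the free strip. By (c),
that value is a correlation at distance $R$ on the transposed graph. For
$s\ge R$, by (a), this is at most the magnetization midway between two walls
$2R$ apart. Jensen's inequality in (\ref{response}) then gives, for any
$h'>0$,
\beq\label{Wsmall}
\av_a\la W_a(I)\ra\le\frac{\gamma(h')+1/(R-1)}{h'}+o(1).
\eeq
This is as small as we wish for large $R$, uniformly in $s\ge R$.

Let $f$ be the message attached to the empirical law $\hat Q$, and let
$g=f\star f$. Write $\s^I$ for the trajectory $\s$ reversed in sign on $I$,
and put $\Lambda(\s)=\log[g(\s)/g(\s^I)]$. Under $Q^f$, the conditional mean
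of the sampled $W_a(I)$ given one trajectory $\s$ is $e^{-\Lambda(\s)}$. By
Lemma 3 and (\ref{loss}), $\hat Q$ is close to $Q^f$ in total variation.
Therefore
\beq\label{Lambda}
\E\av_ie^{-\Lambda(\s_i)}=\av_a\la W_a(I)\ra+o(1).
\eeq
Note that $\Lambda(\s^I)=-\Lambda(\s)$. Changing $\s$ at $l/\tau$ sampled
times changes $\Lambda$ by at most $4l$.

Let $I'=[s+3t+1,\,s+R-3t-1]$, and let $\xi_i$ list the values of $\s_i$ at
times spaced by $1/R$ in $I'$. We take $1/\tau$ to be a multiple of $R$. Let
$\s_i^-$ and $\s_i^+$ be the sampled trajectory before and after $I$. From
$(\s^-,\xi,\s^+)$ build a trajectory $\s^\circ(\xi)$ that equals $\s^\pm$
outside $I$, equals $+1$ on $I\setminus I'$, and is the step interpolation of
$\xi$ on $I'$. Define
\[
\theta(\s^-,\xi,\s^+)=\mathbf 1[\Lambda(\s^\circ(\xi))>0]-\mathbf 1[\Lambda(\s^\circ(-\xi))>0].
\]
If $\s_i$ has $n_i$ flips in $I'$, then $\theta(\s_i^-,\xi_i,\s_i^+)=1$ as
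soon as $\Lambda(\s_i)>4(6t+3+n_i/R)$. We have $\E n_i\le R$. By
(\ref{Wsmall}), (\ref{Lambda}) and Markov's inequality, we can fix $R$ so that
\beq\label{test}
\Pr[\av_i\theta(\s_i^-,\xi_i,\s_i^+)\ge0.9]\ge0.99
\eeq
for every $s\ge R$, once $\tau$ is small and $N$ is large. The test $\theta$
is random. However, it is odd in $\xi$, it is bounded by 1, and it belongs to
a finite set that does not depend on $N$.

{\it Step 2: the conditional laws of the outer parts persist.} Let $\tilde\s$
agree with $\s$ up to time $s$ and continue independently given $x_s$. Let $z$
be pins of $\tilde\s$. For $v\in[s+3t,s+3t+1]$, let $\nu_i(x_v,z)$ be the
conditional law of the sampled $\tilde\s_i$ given $(x_v,z)$. Let
$\mathbf f(x_v,z)$ be the family of messages $(\nu_i/\mu)^{2/3}$. We have
$\mathrm I(\tilde\s;x_v)=\mathrm I(x_s;x_v)$. By Lemmas 3 and 5, this family
is $\eta$-good except with probability $10^{-5}+o(1)$.

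Put $K_p=e^{-p(H+E_N)}$, which has norm 1. Set $\psi_p=K_p|0\ra$,
$a_p=\psi_p(0)$ and $\rho_v=\log(\psi_v/\psi_{L-v})$. Divide the range of $v$
into an even number of steps of length $b$. Given $z$, call a pair
$(y,y^+)=(x_v,x_{v+b})$ {\it regular} if the following three conditions hold.
\begin{enumerate}
\item The two families $\mathbf f$ are $\eta$-good and lie within distance
$\sqrt\eta$ of each other. Their vectors $\bar\Phi$ lie in the same cell of a
randomly shifted cubic grid, whose cells have diameter $\sqrt\eta$.
\item For the chosen list of pinned clauses, $\Pr[z|y^+]\ge\zeta$.
\item $X:=\rho_{v+b}(y^+)-\rho_v(y)\ge-2b\ve N$.
\end{enumerate}
We check that, for a uniformly chosen step, each condition fails with
probability at most $10^{-4}$.

For the first, $\nu_i(x_v,z)$ is a reverse martingale in $v$. So the mean
square of its increment over a random step is at most $b$. Since $\Sigma$ is
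finite, $f_i$ and $\Phi_{f_i}$ are uniformly continuous in $\nu_i$. It is
therefore enough to take $b$ small.

For the second, the number of values of $z$ is bounded independently of $N$,
so it is enough to take $\zeta$ small.

For the third, $a_p\in[2^{-N},1]$ is nonincreasing in $p$. Along a
subsequence we thus have $a_{2s}/a_L\le e^{(\ve_s+o(1))N}$, where $\ve_s\to0$
as $s\to\io$. The means of $e^{\pm\rho_v(x_v)}$ are $a_{2v}/a_L$ and
$a_{2L-2v}/a_L$. By Jensen's inequality, $|\E\rho_v(x_v)|\le(\ve_s+o(1))N$.
Telescoping gives $\E X\ge-2b(\ve_s+o(1))N$ for a random step. On the other
hand,
\[
\E e^{X/2}=\sum_{y,y^+}\sqrt{\Pr[x_v=y]}\;K_b(y,y^+)\sqrt{\Pr[x_{v+b}=y^+]}\le1 ,
\]
so the positive part of $X$ has mean at most 2. The condition therefore fails
with probability at most $\ve_s/\ve+o(1)$, and we take $s$ large.

Now fix the step, the grid and the list of pinned clauses. By Markov's
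inequality we can do so with an irregular pair having probability at most
$10^{-3}$, and with the pinning bound for $Y=x_v$ worsened by at most a factor
10.

For each $z$, consider the bipartite graph of pairs $(y,y^+)$, weighted by
their conditional probability. Delete the irregular edges. Then repeatedly
delete any vertex that retains less than a quarter of its original weight.
Let $q$ be the weight of the irregular edges, and $q'$ the total original
weight of the deleted vertices. Counting the lost edges gives
$\frac34q'\le2q+\frac12q'$, so $q'\le8q$. Hence $x_v$ survives with
probability at least $0.99$.

Start from a surviving $y$ and sample alternately $y\to y^+\to y'\to\cdots$
from the conditional laws given $z$. With probability at least $16^{-n}$, the
first $n=T/2b$ round trips use only regular edges. Along such a walk all
families are $\eta$-good and share one cell, and each move has length at most
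$\sqrt\eta$. By induction with Lemma 4, {\it the walk never gets further than
$C_1\sqrt\eta$ from its starting family}. We write $y'\sim y$ when
$d(\mathbf f(y',z),\mathbf f(y,z))\le C_1\sqrt\eta$.

Conditioning on $z$ does not affect the forward move. By condition 2, it
multiplies the probability of the backward move by at most $1/\zeta$. Without
this conditioning, a round trip has probability
\[
K_b(y,y^+)K_b(y^+,y')\,e^{-X}\,\psi_v(y')/\psi_v(y).
\]
Multiply over the $n$ round trips and use condition 3. For every surviving
$y$ we obtain
\beq\label{persist}
\psi_v(y)\le(16/\zeta)^n\,e^{T\ve N}\sum_{y'\sim y}K_T(y,y')\,\psi_v(y').
\eeq

{\it Step 3: contradiction.} Repeat Step 2 with time reversed. This gives pins
$z^*$, a configuration $y^*=x_{L-v}$ and conditional laws $\nu_i^*$. With
$y=x_v$, define
\[
\Theta(\xi;y,y^*)=\av_i\iint\theta(\s^-,\xi_i,\s^+)\,d\nu_i(\s^-)\,d\nu^*_i(\s^+).
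\]
Given $(y,z,\xi,y^*,z^*)$, the two outer parts are independent, and their
one-spin laws are the restrictions of $\nu_i$ and $\nu_i^*$. By pinning and
Chebyshev's inequality, $\av_i\theta$ is close to $\Theta$ for all of the
finitely many tests at once, provided $n_0$ is large. By (\ref{test}), the
following event then has probability at least $0.9$: both $y$ and $y^*$
survive, and $\Theta\ge0.8$ for some test.

Since $\|\nu_i-\nu_i'\|_1\le6r_i$, replacing $y$ and $y^*$ by any $y'\sim y$
and $y'^*\sim y^*$ leaves $\Theta\ge1/2$. The probability of the event is a
sum over paths on $[v,L-v]$ with boundary factor $\psi_v(y)\psi_v(y^*)/a_L$.
Insert (\ref{persist}) at both ends and use $a_L\ge a_{L+2T}$. This gives
\beq\label{longer}
0.9\le C_*\,e^{2T\ve N}\max_{\theta,z,z^*}\;
{\Pr}_{L+2T}\left[\Theta(\xi;x_v,x_{L+2T-v})\ge\tfrac12\right],
\eeq
with $C_*$ independent of $N$. The probability on the right refers to the
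wired strip of length $L+2T$. In that strip, $\xi$ is read on the shifted
interval $I'+T$, at distance at least $T$ from both $v$ and $L+2T-v$.

Because $\theta$ is odd,
$N\Theta=\sum_i\sum_{|\chi|\text{ odd}}c_{i,\chi}\,\xi_{i,\chi}$. The
coefficients satisfy $|c_{i,\chi}|\le1$ and depend only on the two end
configurations. Given these and $\omega$, the trajectories in between are
uniform on a coset of the space obtained by placing walls at both times. The
mean of a character on the coset has the same modulus as its mean on that
space, which is 0 or 1. Expanding the exponential, the conditional mean of
$e^{\lambda N\Theta}$ is at most its value with these walls and with all
$c_{i,\chi}=1$. That value is an increasing function of $\omega$. By (b),
\[
\E e^{\lambda N\Theta}\le\Big\la\exp\Big(\lambda\sum_i\sum_{|\chi|\text{ odd}}\xi_{i,\chi}\Big)\Big\ra ,
\]
where the right side refers to the strip with walls at $v$ and $L+2T-v$.

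Let $I_1\subset I'+T$ be a unit interval and let $u\in I_1$. An even product
of values of $\s_i$ in $I'+T$ has mean at least $e^{-2R}$, a lower bound on
the probability of having no cut there. By (a),
$\la\s_i(u)\ra\ge e^{-2R}\la\xi_{i,\chi}\ra$ for odd $\chi$. This remains true
under any added ferromagnetic couplings. There are at most $2^{R^2}$ sets
$\chi$. So the last expectation increases along the linear interpolation from
its exponent to $\kappa\lambda\sum_i\int_{I_1}\s_i$.

By (\ref{response}), (\ref{params}) and Markov's inequality, the right side of
(\ref{longer}) is at most
\[
C_*\exp\left\{N\left[2T\ve-\lambda/2+\gamma(\kappa\lambda)+1/T+o(1)\right]\right\}
\le C_*\,e^{-N(\lambda/8-o(1))}.
\]
This is impossible for large $N$, and Proposition A is proved.\done

\paragraph*{Order excludes dual order.---}
It remains to prove Proposition B. Let $e(\cdot,0)$ be differentiable at $\G$,
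and let $m=m(\G)>0$. By Lemma 2, $e(\cdot,0)$ is also differentiable at
$1/\G$.

Let $m_i(T)$ be the magnetization of spin $i$ midway between walls $2T$ apart.
For fixed $h>0$, (a) gives $\log[Z_L(h)/Z_L(0)]\le hN[L\av_im_i(T)+2T]$.
Letting $L\to\io$, we find $\av_im_i(T)\ge m-o(1)$. We choose $h=h_N\to0$ so
slowly that this holds for every $T$. We require the same for the transposed
graph at field $1/\G$, with $m(1/\G)$ in place of $m$.

{\it Step 1: boundary conditions do not matter.} Give the clauses a common
coupling $J$. The mean numbers of clause marks and of cuts are determined by
the derivatives of the log-partition function in $J$ and $\log\G$, at $J=1$.
This function is convex. Divided by $NL$, it converges to $Je(\G/J,0)$ as
$N\to\io$ and then $L\to\io$. This holds for any linear constraints at the
ends, with $h=0$ or $h=h_N$.

The limit is differentiable, so the densities of marks and cuts have the same
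limits in all these cases. Under the monotone coupling with the free strip,
the density of disagreements therefore vanishes. Hence the two observables in
(\ref{parity}), averaged over sites and over $u$, asymptotically do not depend
on these choices. The same is true at $1/\G$.

In the wired transposed model with field $h_N$, the averaged spin correlation
is at least $m(1/\G)^2-o(1)$, by (a) and Jensen's inequality. Duality (c)
then gives, for every $R$,
\beq\label{dualbound}
m(1/\G)^2\le\liminf_{L\to\io}\,\liminf_{N\to\io}\ \frac1L\int_0^{L-R}\av_a\la W_a([u,u+R])\ra\,du ,
\eeq
where the right side refers to the wired strip at $(\G,h_N)$. We show that it
is arbitrarily small for large $R$.

{\it Step 2: many spins have a positive time average.} Let $I$ have length $R$
and lie at distance at least $T\ge2$ from the walls. Let $\bar\s_i$ be the time
average of $\s_i$ on $I$. By (a), $\la\bar\s_i\ra\ge m_i(L)$, and
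$\la\s_i(u)\s_i(u')\ra\le m_i(T)^2$ when $|u-u'|\ge2T$. Thus
\[
\av_i\la(\bar\s_i-m_i(L))^2\ra\le2\av_i[m_i(T)-m_i(L)]+4T/R .
\]
Along a subsequence, $\av_im_i(T)$ converges to a monotone bounded function of
the integer $T$. So the right side is small for large $T$ and $R\gg T$,
uniformly in $L$. The set $U=\{i:m_i(L)\ge m/2\}$ has density at least $m/3$.
Given any $p>0$, we can therefore arrange that $\Pr[\bar\s_i\le m/4]\le p$ on
average over $i\in U$.

{\it Step 3: these spins control all clauses.} Apply Lemma 3 with $Y$
constant, so that we condition on the pins alone. Moving the ends of $I$ to
sampled times costs $o(1)$. For $a=\{i,j,k\}$ let $g=f_j\star f_k$ and
$g^I(\s)=g(\s^I)$. Outside a set of pairs $(z,a)$ of probability $o(1)$, three
things hold. By (\ref{loss}), $Q_a$ is close to $Q^f$ and $\cT_a$ is close to
1. By (\ref{convex}), $f_i$ is then close to $g^2$ in $L^{3/2}$. By
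(\ref{homog}), $\Phi_{f_j}$ and $\Phi_{f_k}$ are close to $\bar\Phi$. Hence
\beq\label{common}
\E[W_a(I)|z]=\int g^2g^I\,d\mu+o(1)
=\la\Phi_{f_j},\Pi\Phi_{f_k}\ra+o(1)=\la\bar\Phi,\Pi\bar\Phi\ra+o(1),
\eeq
where $\Pi$ is multiplication by $(-1)^{|\chi_1\cap I|}$. The last expression
does not depend on $a$. We may therefore estimate it on the clauses that
contain a spin $i\in U$.

Consider the measures $\nu=g^3\mu$, which is close to $\nu_i$, and
$\nu^I=(g^I)^3\mu$. Changing $\s$ on the two unit intervals adjacent to $I$
changes $g$ by a factor of at most $e^4$. The marginal of $\mu$ outside these
two intervals changes by a factor of at most $\coth^2\G$ under
$\s\mapsto\s^I$. So $\nu^I(\mathcal E)\le C\nu(-\mathcal E)$ for every event
$\mathcal E$ that depends only on times in $I$. The constant $C$ depends only
on $\G$.

Let $\mathcal E$ be the event that the sampled average on $I$ is positive.
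H\"older's inequality on $\mathcal E$ and on its complement gives
\[
\int g^2g^I\,d\mu\le\nu(\mathcal E)^{2/3}\nu^I(\mathcal E)^{1/3}
+\nu(\mathcal E^c)^{2/3}\nu^I(\mathcal E^c)^{1/3}\le C'\nu(\mathcal E^c)^{1/3}.
\]
Average this over $z$, over $i\in U$ and over the clauses containing $i$. By
Step 2 and (\ref{common}), $\av_a\la W_a(I)\ra\le C'p^{1/3}+o(1)$. Since $p$ is
arbitrary, (\ref{dualbound}) gives $m(1/\G)=0$. This proves Proposition B and
the Theorem.\done

\paragraph*{Conclusions.---}
For random 3-regular 3-XORSAT at zero temperature we have shown that:
{\it i)}~the ground-state energy density has a corner at $\G=1$, so the
transverse magnetization jumps there, as predicted in~\cite{JKSZ};
{\it ii)}~the spontaneous magnetization drops from a positive value to zero at
the same point, and nowhere earlier; {\it iii)}~the jump of the transverse
magnetization occurs for almost all graphs and for all signs of the couplings.

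The three-spin structure enters through the identity (\ref{kernel}) and the
inequality (\ref{gap}). The random graph enters through the counting bound and
through expansion, which the self-dual Ising chain lacks. The proof is by
contradiction and gives no numerical value for the jump. It also does not show
that the gap is exponentially small, as the data of~\cite{JKSZ,FGH} indicate.
A natural route to that statement would be to prove that an extensive energy
barrier separates the two phases whose coexistence is established here.

\end{document}
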